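# A Short Proof for the Fair k-Center Problem with Outliers on Massive Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Diao, Du, and Liu stated that the fair $k$-center problem with $z$ outliers and $m$ attributes has a centralized 4-approximation, and a distributed 18-approximation in which each machine sends one message of at most $m(k+z)$ points. We give a short, self-contained proof of both guarantees, with ratios 3 and 15. The algorithm is deterministic and repeats a greedy grouping followed by a bipartite matching. One sum-of-squares estimate controls the number of outliers, so the proof needs no charging argument, matroid exchange, or linear programming. The original rule for selecting centers has to be replaced: an example with eleven points shows that its ratio is unbounded.

**Key words:** $k$-center problem; fairness constraints; outlier constraints; distributed algorithm; perceptron

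## 1 Introduction

A large dataset is often summarized by $k$ of its points, chosen so that every data point is near one of them. Such a summary may underrepresent part of the population, and a few noisy points may distort it. The fair $k$-center problem with outliers addresses both concerns. It gives each of $m$ attributes a quota of centers, and it allows $z$ points to be ignored. In the distributed version, the data lie on $T$ machines. Each sends one short message to a central machine, which chooses the centers.

The main theorem of Yuan et al. [1, Theorem 4] asserts a ratio of 18 for the distributed problem, using messages of at most $m(k+z)$ points. Their Theorem 2 asserts a ratio of 4 for the centralized problem. We prove these guarantees with ratios 15 and 3, respectively. Our algorithms are deterministic, run in polynomial time, and work in any metric space. They use the same message size, violate neither the quotas nor the outlier budget, and do not need to know the optimal radius.

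The idea is to group the points around well-separated leaders and then match leaders to attributes. This can fail only if the outliers of an optimal solution lead more than their share of the points. We therefore repeat the grouping, giving priority to the points that have led least so far. Under this rule, no set can exceed its share for long.

Two qualifications are needed. First, the theorems of Ref. [1] are worded as statements about particular algorithms, and in that literal form they are false (Section 4.3). We prove the guarantees for a different selection rule. Second, our selection rule is slower than the time bounds claimed separately in Ref. [1, Lemmas 2 and 7], and we do not claim their centralized space bound. We do retain their distributed memory bounds, and the running time of the central machine remains independent of the number of data points.

## 2 Related Work

Quotas on centers form a partition matroid, so the centralized problem is a case of matroid center with outliers. Two methods are known for that problem.

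The first extends the densest-ball greedy algorithm of Charikar et al. [2]. Chen et al. [3] obtained ratio 7 by a charging argument. Anegg et al. [4] obtained ratio 5 by exchanges in an auxiliary Rado matroid. Neither reaches ratio 4. Reference [1] also follows this method and counts outliers by an inductive charging argument.

The second method gives ratio 3. Harris et al. [5] solve a linear relaxation, run the grouping of Hochbaum and Shmoys [6] in order of fractional coverage, and round using the integrality of the matroid intersection polytope. Chakrabarty et al. [7] also use this ordering for ordinary $k$-center with outliers. Chakrabarty and Negahbani [8] observe that a failed grouping yields a separating hyperplane, which they pass to the ellipsoid method.

References [5, 8] are the closest to our proof. Grouping followed by weighted selection, and the inequality in Formula (1) below, come from this line of work. Our update vector is essentially the hyperplane of Ref. [8, Lemma 11]. Our contribution is to observe that it suffices to add this vector to the priorities and try again. Termination then follows from the perceptron argument of Block [9] and Novikoff [10], which we give in full. This removes the relaxation, its solver, and the integrality theorem. The only result used without proof is that a maximum-weight bipartite matching can be found efficiently.

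The messages we use are not new. They combine the farthest-point rule of Gonzalez [11], the $k+z$ weighted points of Malkomes et al. [12], and the attribute representatives of Chiplunkar et al. [13], as in Ref. [1]. Pietracaprina et al. [14] obtain a distributed ratio of $3+\epsilon$, using Ref. [8] and summaries whose size bound is exponential in the doubling dimension.

Section 3 fixes notation, Section 4 contains the algorithms and proofs, and Section 5 concludes.

## 3 Preliminary

Let $Q$ be a set of $n$ points with metric $\delta$, and let $0\le z<n$. Each point has one of $m$ attributes. Attribute $j$ has quota $k_j$ and occurs at least $k_j$ times, and $k=\sum_j k_j\ge1$. We write $B(p,r,U)=\{v\in U:\delta(p,v)\le r\}$. For a vector $x$, we write $x(U)=\sum_{v\in U}x(v)$ and use $\|x\|$ for its Euclidean norm.

A set $S\subseteq Q$ is *fair* if it has at most $k_j$ points of each attribute $j$. Its *cost* is the least $r$ such that at most $z$ points of $Q$ are farther than $r$ from $S$. Adding centers cannot increase the cost, so a fair set can always be completed to meet the quotas exactly.

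Fix a fair set $O^*$ of minimum cost $\mathrm{OPT}$. Points within distance $\mathrm{OPT}$ of $O^*$ are *inliers*. The others, at most $z$ in number, are *outliers*.

We represent the quotas by $k$ *slots*, of which $k_j$ have attribute $j$. Each center of $O^*$ is given its own slot of the same attribute.

## 4 Problem and Algorithm

### 4.1 Centralized fair k-center problem with outliers

Both results use Algorithm 1. Its input consists of a set $P$ of points to cover, positive integer weights $w$ on $P$, a set $L$ of available centers, and two radii $a$ and $b$. We say that $p\in P$ is *adjacent* to a slot if $B(p,b,L)$ contains a point with that slot's attribute. Ties are broken in a fixed order.

**Algorithm 1 Balance$(P,w,L,a,b)$**

Set $W=w(P)$ and $y(p)=0$ for all $p\in P$. Repeat the following steps up to $2zW^2+1$ times, and report failure if no iteration returns a set.

- **Step 1:** Set $U=P$. While $U\ne\varnothing$, choose $p\in U$ with the least $y(p)$ and call it a *leader*. Set $\pi(v)=p$ for all $v\in B(p,a,U)$, and remove these points from $U$.
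- **Step 2:** Give each $p\in P$ the *load* $\ell(p)=w(\pi^{-1}(p))$, which is zero unless $p$ is a leader. Match leaders to adjacent slots so as to maximize the total load of the matched leaders.
- **Step 3:** If the unmatched leaders have total load at most $z$, choose for each matched leader $p$ a point of $B(p,b,L)$ with the attribute of its slot. Return the set $S$ of chosen points.
- **Step 4:** Otherwise, set $y\leftarrow y+\ell-w$.

Any returned set $S$ is fair, because each slot is used at most once. Every point with a matched leader is within $a+b$ of $S$. Hence

$$\text{the points of $P$ farther than $a+b$ from $S$ have total weight at most $z$.}\tag{$*$}$$

**Lemma 1** Let $Z\subseteq P$ satisfy $w(Z)\le z$. Suppose that each point of $P\setminus Z$ can be assigned an adjacent slot so that any two points with the same slot are within distance $a$. Then Algorithm 1 returns a set.

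**Proof** The leaders of an iteration are more than $a$ apart. The given assignment therefore matches all leaders outside $Z$ to distinct slots. Thus an unsuccessful iteration has $\ell(Z)\ge z+1\ge w(Z)+1$, and Step 4 increases $y(Z)$ by at least 1.

On the other hand, Step 1 ensures that $y(\pi(v))\le y(v)$ for every $v$, so

$$\langle y,\ell-w\rangle=\sum_{v\in P}w(v)\bigl(y(\pi(v))-y(v)\bigr)\le0.\tag{1}$$

Both $\ell$ and $w$ are nonnegative with sum $W$, so $\|\ell-w\|^2\le\|\ell\|^2+\|w\|^2\le2W^2$. Hence Step 4 increases $\|y\|^2$ by at most $2W^2$.

After $t$ unsuccessful iterations, the Cauchy–Schwarz inequality and $|Z|\le w(Z)\le z$ give

$$t^2\le y(Z)^2\le|Z|\,\|y\|^2\le2zW^2t.$$

Therefore $t\le2zW^2$. ■

We will take $a=\alpha d$ and $b=\beta d$ for positive constants $\alpha,\beta$, and show that Algorithm 1 succeeds whenever $d\ge\mathrm{OPT}$. The usual search then finds a successful $d\le\mathrm{OPT}$. Indeed, a run depends on $d$ only through which of the *candidates* $\delta(p,v)/\alpha$ and $\delta(p,v)/\beta$ are at most $d$, where $p\in P$ and $v\in P\cup L$. Zero is a candidate, and the largest candidate $d^*\le\mathrm{OPT}$ gives the same run as $\mathrm{OPT}$. All candidates from $d^*$ upward therefore succeed, and binary search finds a successful one that is at most $d^*$.

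**Theorem 1** The fair $k$-center problem with outliers has a deterministic polynomial-time 3-approximation algorithm.

**Proof** Run Algorithm 1 with $P=L=Q$, unit weights, $a=2d$, and $b=d$. For $d\ge\mathrm{OPT}$, Lemma 1 applies: take $Z$ to be the outliers, and assign each inlier the slot of its nearest center in $O^*$. The search thus succeeds with some $d\le\mathrm{OPT}$, and $(*)$ bounds the cost by $3d$. ■

### 4.2 Distributed fair k-center problem with outliers

Now $Q$ is partitioned arbitrarily into $Q_1,\dots,Q_T$, and machine $i$ holds $Q_i$. The central machine can compute distances between the points it receives.

**Algorithm 2 Message of machine $i$**

- **Step 1:** Choose a set $P_i$ of $\min\{k+z,|Q_i|\}$ *pivots* from $Q_i$. The first is arbitrary, and each later one is an unchosen point farthest from the set of earlier pivots.
- **Step 2:** Partition $Q_i$ into *cells* by assigning each point to a nearest pivot, and each pivot to itself. Let $w(p)$ be the size of the cell of $p$.
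- **Step 3:** Form $L_i$ by taking from each cell one point of every attribute that occurs there, using the pivot for its own attribute. Send $P_i$, its weights, and $L_i$.

Since $P_i\subseteq L_i$, a message has at most $m(k+z)$ points and $k+z$ weights. The next lemma is the standard farthest-point bound [11, 12].

**Lemma 2** Every point is within $2\,\mathrm{OPT}$ of the pivot of its cell.

**Proof** Suppose that $v\in Q_i$ has $\delta(v,P_i)>2\,\mathrm{OPT}$. Each pivot after the first was at least as far from its predecessors as $v$ was. Hence $P_i\cup\{v\}$ consists of $k+z+1$ points that are pairwise more than $2\,\mathrm{OPT}$ apart. At least $k+1$ of them are inliers, so two are within $\mathrm{OPT}$ of the same center of $O^*$. This contradicts the triangle inequality. ■

The central machine sets $P=\bigcup_iP_i$ and $L=\bigcup_iL_i$. It runs Balance$(P,w,L,6d,7d)$, searching for $d$ as above.

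**Theorem 2** The distributed fair $k$-center problem with outliers has a deterministic polynomial-time 15-approximation algorithm in which each machine sends one message of at most $m(k+z)$ points and $k+z$ weights.

**Proof** Let $d\ge\mathrm{OPT}$. Let $Z$ be the set of pivots whose cells contain only outliers. The cells are disjoint, so $w(Z)\le z$.

Every other pivot $p$ has an inlier in its cell. By Lemma 2, $p$ is within $3d$ of some $c\in O^*$, and we assign $p$ the slot of $c$. Two pivots with the same slot are then within $6d$ of each other. The cell containing $c$ has diameter at most $4d$ and contributes a point with the attribute of $c$ to $L$. That point is within $7d$ of $p$, so $p$ is adjacent to its slot.

Lemma 1 applies, and the search returns a fair set $S$ for some $d\le\mathrm{OPT}$. By $(*)$, the cells of the pivots farther than $13d$ from $S$ contain at most $z$ points in total. Every other point is within $13d+2\,\mathrm{OPT}\le15\,\mathrm{OPT}$ of $S$. ■

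If the central machine must fill the quotas exactly, each machine adds points to $L_i$ until it holds at least $k_j$ points of each attribute $j$, or all that the machine has. Then $L$ contains enough points to complete $S$, and each message still has at most $k+z$ points per attribute.

It remains to record the resources used. We count a distance evaluation as one operation and put $K=T(k+z)$.

**Lemma 3** Machine $i$ uses $O((k+z+m)|Q_i|)$ time and $O(|Q_i|)$ memory. The central machine can be implemented with $O(mK)$ memory and time polynomial in $m$ and $K$.

**Proof** Machine $i$ maintains the nearest pivot of each point. It then compares each point with the at most $m$ representatives of its cell.

At the central machine, $|P|\le K$ and $|L|\le mK$. Replace each weight by $\min\{w(p),z+1\}$. This does not change which sets have weight at most $z$, so the proof of Theorem 2 is unaffected. Now $W\le(z+1)K$, and each of the $O(\log(2mK))$ tested radii needs $O((z+1)^3K^2)$ iterations.

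An iteration takes $O(mK^2)$ time, plus one matching between at most $K$ leaders and $k$ slots. Adjacency is stored in a table indexed by leaders and attributes, and an augmenting-path matching algorithm needs $O(K)$ further memory. The sorted list of candidate radii need not be stored, since any entry can be recomputed by counting in polynomial time. ■

### 4.3 Two remarks

Neither remark is needed for the proofs above.

**The original selection rule fails.** Algorithms 4 and 7 of Ref. [1] first choose $k$ heavy balls without regard to attributes, and then match these balls to slots. The proofs of Theorem 2 and Lemma 3 there assume that the selected points are within $\mathrm{OPT}$ of an optimal center. This is false for outliers.

Take $T=1$, $z=5$, and quotas of one red and one blue center. Let $Q$ consist of two groups of four red points, one group of two blue points, and one group with a single blue point. Distinct points are at distance 1 within a group and at distance $M>18$ otherwise. One red center and one center in the blue pair cover six of the eleven points, so $\mathrm{OPT}=1$.

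With $d=\mathrm{OPT}$, as their analysis prescribes, both algorithms select the two red groups. In the distributed case this is because their Algorithm 6, which adds one to each pivot's count, gives each red group weight at least 5 and each blue group weight at most 4. The matching then returns a single red center, of cost $M$. Their convention of filling unused quotas arbitrarily does not repair this, since adding the isolated blue point leaves the cost at $M$.

**Random leaders need fewer iterations.** In Step 1 of Algorithm 1, one may ignore $y$ and choose $p\in U$ with probability $w(p)/w(U)$. This is a weighted form of the pivot rule of Ailon et al. [15]. Other randomized methods for center problems with outliers appear in Refs. [16, 17].

While two points $u,v$ within distance $a$ both remain in $U$, their chances of being chosen are in the ratio $w(u):w(v)$. Thus, for all $u,v\in P$,

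$$w(v)\Pr[\pi(v)=u]=w(u)\Pr[\pi(u)=v].$$

Summing over $v$ gives $\mathbb E[\ell(u)]=w(u)$. Under the hypothesis of Lemma 1, Markov's inequality gives $\Pr[\ell(Z)\ge z+1]\le z/(z+1)$. The expected number of independent iterations until success is therefore at most $z+1$.

## 5 Conclusion

We proved ratios 3 and 15 for the centralized and distributed fair $k$-center problems with outliers. These imply the guarantees of 4 and 18 asserted in Ref. [1], with a corrected selection rule. Both follow from Lemma 1 and the triangle inequality. We do not know whether a deterministic rule can match the $z+1$ iterations of the randomized one.
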